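# Stability of ADMM Simulation under a Fixed Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is used in physical simulation to compute implicit time steps, and it is usually stopped after a fixed number $N$ of iterations. Implicit Euler is unconditionally stable, but the integrator being run is the truncated one. In this paper, we show that its stability depends on the initial dual variable, and we analyze the two initializations in the convergence theory of Zhang et al. [2019]. When the dual variable starts from the predicted stress, we give a necessary and sufficient condition for stability on all linear elastic systems. Every budget is stable if and only if the ratio of stiffness to penalty is at most $4/3$, and the largest admissible ratio for budget $N$ is asymptotic to $N/\ln N$. When it starts from zero, one iteration is unconditionally stable and no larger budget is, even with Anderson acceleration and an arbitrarily fast solver. Finally, we give a variant of ADMM with the same cost per iteration that is energy-stable for every budget, penalty and convex potential, including convex hard constraints.

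## 1 Introduction

Many simulators advance an elastic body by minimizing the sum of an inertia term and a potential energy. This is the implicit Euler method, whose main attraction is stability at large time steps. ADMM is well suited to the minimization, since it needs only a prefactored linear solve and parallel local updates [Narain et al. 2016; Overby et al. 2017]. Zhang et al. [2019] sped it up with Anderson acceleration, proved convergence theorems for it, and compared solvers given equal computation per frame.

Such theorems describe one frame as the number of iterations tends to infinity. An interactive simulation takes the opposite limit: the number of iterations is fixed, the number of frames is large, and each unconverged result determines the next problem. This raises a question that, to our knowledge, has not been studied. *Is ADMM with $N$ iterations per frame a stable time integrator?*

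The analysis of Zhang et al. uses two initial values for the dual variable: the scaled stress at the initial position (their Assumption 3.5) and zero (their Assumption 3.6). For optimization, the choice looks like a technical detail. We show that it decides the answer to our question.

With the *stress start*, we reduce stability on all linear systems to bounds on one explicit polynomial of degree $N$. If $\kappa$ is the ratio of the largest stiffness to the penalty parameter, about $\kappa\ln\kappa$ iterations are necessary and sufficient as $\kappa\to\infty$. This number does not depend on the mesh or the time step, and the solver need not be close to convergence.

With the *zero start*, one iteration is stable for every convex potential. Every larger budget is exponentially unstable on some linear system with four degrees of freedom, and the safeguarded Anderson acceleration of Zhang et al. does not prevent this.

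Neither start therefore allows a large budget in the presence of hard constraints with a stability guarantee. For convex potentials, we obtain one by averaging the iterates and carrying the constraint violation into the next frame.

## 2 Related Work

*ADMM and its acceleration.* Ouyang et al. [2020] extended the method of Zhang et al. through Douglas–Rachford splitting and proved global convergence with a merit function. Recent work treats local convergence of non-convex ADMM [Xie et al. 2026] and global convergence of Anderson acceleration [Quartz et al. 2026]. These results concern a single optimization or fixed-point problem.

*Real-time simulation.* Dinev et al. [2018] suppress blow-up by projecting each frame onto a prescribed energy level. Macklin et al. [2019] replace solver iterations by smaller time steps. Giles et al. [2025] damp the multipliers and the constraint correction that an augmented Lagrangian solver inherits from the previous frame. None of these characterizes the stability of truncated ADMM. In a different setting, Teukolsky [2000] showed that further corrector iterations can destabilize the iterated Crank–Nicolson scheme.

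*Truncated ADMM in control.* The closest work studies model predictive control with finitely many ADMM iterations per sample. Schulze Darup and Book [2019] derive the closed loop and prove local stability for one iteration and a small enough penalty. Srikanthan et al. [2024] give sufficient iteration counts in terms of problem-dependent constants. Our conditions are both necessary and sufficient, and they are uniform over the mechanical system.

*Tools.* We borrow the Stieltjes representation used to bound effective properties of composites [Bergman 1978; Golden and Papanicolaou 1983]. We also use the description of Douglas–Rachford splitting for two subspaces as a scaled rotation [Bauschke et al. 2014], and the inequality behind the ergodic rate of ADMM [He and Yuan 2012].

## 3 Our Method

### 3.1 Preliminary

*Time stepping.* Let $x_n$ be the node positions in frame $n$, and let $G\succ0$ be the mass matrix divided by $\Delta t^2$. Without external forces, implicit Euler sets $\tilde x=2x_n-x_{n-1}$ and solves

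$$\min_{x,z}\ \tfrac12\|x-\tilde x\|_G^2+g(z)\quad\text{s.t.}\quad Ax-z=c. \tag{1}$$

Here $g$ is the potential, and $c=0$ except in Section 3.4. This is the separable problem of Zhang et al., with their invertible matrix $B$ absorbed into $z$. The $z$-$x$-$u$ iteration with penalty $\mu>0$ is

$$\begin{aligned}
z^{k+1}&=\operatorname*{argmin}_z\ g(z)+\tfrac\mu2\|Ax^k-z-c+u^k\|^2,\\
x^{k+1}&=(G+\mu A^TA)^{-1}\big(G\tilde x+\mu A^T(z^{k+1}+c-u^k)\big),\\
u^{k+1}&=u^k+Ax^{k+1}-z^{k+1}-c.
\end{aligned}\tag{2}$$

With *budget* $N$, we start from $x^0=\tilde x$ and set $x_{n+1}=x^N$. The *stress start* is $u^0=\nabla g(A\tilde x)/\mu$, and the *zero start* is $u^0=0$.

*Stability.* A scheme is *stable* on a system if $x_n-x_{n-1}$ is bounded along every trajectory. We use velocities because rigid motions make positions unbounded. It is *exponentially unstable* if some trajectory grows exponentially. The basic test class is the following.

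**Assumption 3.1.** $g(z)=\frac12z^THz$, where $H$ is symmetric and $0\preceq H\preceq LI$.

We call these *linear systems*. They are the linearizations of smooth elastic energies, convex or not, at a stress-free minimum. If $\tilde x\mapsto x^N$ is linear with an eigenvalue $\sigma$, the corresponding mode evolves like $\zeta^n$, where

$$\zeta^2-2\sigma\zeta+\sigma=0. \tag{3}$$

For $-\frac13<\sigma<1$, both roots lie in the open unit disk. The value $\sigma=1$ gives motion at constant velocity. For $\sigma>1$ or $\sigma<-\frac13$, a real root lies outside the closed unit disk.

### 3.2 The stress start

Given $\kappa>1$, let $q=\kappa/(1+\kappa)$ and define polynomials in $t$ by

$$\sigma_0=1,\qquad \sigma_1=1-\kappa t,\qquad \sigma_{j+1}=(1+q-2qt)\,\sigma_j-q(1-t)\,\sigma_{j-1}. \tag{4}$$

**Theorem 3.1.** *If $-\frac13\le\sigma_N(t)\le1$ for all $t\in[0,1]$, then the stress start with budget $N$ is stable on every linear system with $L\le\kappa\mu$. Otherwise it is exponentially unstable on such a system with one degree of freedom.*

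A proof is given in Appendix A. No relation between $G$, $A$ and $H$ is assumed. In particular, they need not share any eigenvectors.

Let $\kappa_N$ be the supremum of all $\kappa$ for which budget $N$ is stable on every linear system with $L\le\kappa\mu$.

**Theorem 3.2.** *The stress start is stable for all budgets and all linear systems with $L\le\kappa\mu$ if and only if $\kappa\le\frac43$. Moreover,*

$$\kappa_1=\frac43,\qquad\kappa_2=\frac53,\qquad \kappa_N=(1+o(1))\frac{N}{\ln N}\quad(N\to\infty).$$

A proof is given in Appendix B.

*Remark 3.1.* Zhang et al. use the stress start with the $x$-$z$-$u$ order and $z^0=Ax^0$. On linear systems, both orders give the same $x^N$ (Appendix A). Thus the contrast with the next subsection comes entirely from $u^0$.

### 3.3 The zero start

The zero start needs no gradient, so it is available for hard constraints. With one iteration it is a preconditioned gradient step with extrapolation, and a standard estimate applies [Beck and Teboulle 2009].

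**Proposition 3.1.** *Let $g$ be proper, closed and convex, and let $e(x)=\min_z g(z)+\frac\mu2\|Ax-z\|^2$. For the zero start with $N=1$, the energy $e(x_n)+\frac12\|x_n-x_{n-1}\|^2_{G+\mu A^TA}$ is non-increasing. In particular, the scheme is stable whenever $g$ is bounded below.*

For larger budgets we also allow Anderson acceleration with memory $m$, as in Algorithm 4 of Zhang et al. It combines the latest $\min(m,k)+1$ ADMM outputs $(x,u)$ using real coefficients that sum to one. The coefficients minimize the norm of the same combination of the increments of $u$. The result is accepted if it decreases the forward residual $\|Ax^k-z^{k+1}\|$, and the plain iterate is used otherwise. The case $m=0$ is plain ADMM.

**Theorem 3.3.** *For every $N\ge2$, $m\ge0$, $\mu>0$ and $\gamma>0$, there is a linear system with four degrees of freedom such that*

$$A^THA\succ0,\qquad L\le\gamma\mu,\qquad \mu\|AG^{-1}A^T\|\le\gamma,$$

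*on which the zero start with budget $N$ and memory $m$ is exponentially unstable. Along the growing trajectory, every accelerated iterate is accepted.*

Both results are proved in Appendix C. On this system, each plain iteration multiplies the norm of the forward residual by at most $2\gamma$. So the instability occurs however fast the solver is.

The cause is that truncation makes the effective elastic force non-conservative. On a slow oscillation, this force does more work than implicit Euler dissipates. The growth rate in our construction is small, but Section 4.1 exhibits a second mechanism with rapid growth.

*Remark 3.2.* The proof also covers affine combinations with preset coefficients, such as over-relaxation, provided that the output polynomial $\psi$ in Appendix C is not constant.

### 3.4 A stable scheme for every budget

Carrying $u$ unchanged into the next frame is also unstable (Section 4.2). Algorithm 1 carries it together with the constraint violation that produced it, and returns the average of the iterates. It uses the same linear system and local updates as (2).

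> **Algorithm 1: one frame of averaged ADMM.**
> *State:* $x_{n-1},x_n,z_n,w_n$. Initially $z_0=Ax_0\in\operatorname{dom}g$ and $w_0=0$.
> 1. Set $\tilde x=2x_n-x_{n-1}$ and $c=Ax_n-z_n$.
> 2. Run $N$ iterations of (2) from $x^0=x_n+w_n$ and $u^0=Nc$.
> 3. Set $x_{n+1}=\frac1N\sum_{k=1}^Nx^k$, $\ z_{n+1}=\frac1N\sum_{k=1}^Nz^k$, and $w_{n+1}=x^N-x_n$.

**Theorem 3.4.** *Let $g$ be proper, closed and convex. For every $N\ge1$, $\mu>0$ and $\Delta t>0$, the energy*

$$E_n=\tfrac12\|x_n-x_{n-1}\|_G^2+g(z_n)+\tfrac{\mu N}2\|Ax_n-z_n\|^2+\tfrac{\mu}{2N}\|Aw_n\|^2$$

*is non-increasing under Algorithm 1. Suppose in addition that the implicit Euler trajectory $X_n$ with the same initial data has a Lagrange multiplier in each frame. Then $x_n-X_n=O(N^{-1/2})$ for each fixed $n$.*

A proof is given in Appendix D. Note that $E_0$ is the physical initial energy. If $g\ge0$, the kinetic energy never exceeds $E_0$, and the constraint violation satisfies $\|Ax_n-z_n\|^2\le2E_0/(\mu N)$ in every frame.

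## 4 Results

We give two exactly solvable examples with hard constraints.

### 4.1 An inextensible net

Take a flat $\ell\times\ell$ square grid in $\mathbb R^3$ with unit masses and a free boundary. Let $Ax$ collect the edge vectors, and let $g$ be the indicator function requiring all edges to have unit length. This is the edge constraint in the wire mesh example of Zhang et al.

**Proposition 4.1.** *Let $\alpha,\beta>0$ be eigenvalues of the Laplacian of a path with $\ell$ vertices, and let $\tan^2\theta=\alpha/\beta$. For the zero start, the linearization of $\tilde x\mapsto x^N$ at rest has a real eigenvalue that tends to*

$$\cos^N\theta\,\cos N\theta\qquad\text{as }\mu\Delta t^2\to\infty.$$

*Hence for every $N\ge4$, the linearized simulation is exponentially unstable on all sufficiently large grids once $\mu\Delta t^2$ is large enough.*

A proof is given in Appendix E. A net of four quads already has $\alpha=1$ and $\beta=3$. For $N=5$, the limiting eigenvalue is $-27/64$, and the mode grows by almost 20% per frame.

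On fine grids, the growth factor approaches $1+\sqrt2$ as $N$ increases. Here more iterations make the worst case worse.

### 4.2 Reusing the dual variable

Consider one degree of freedom with $G=\mu=1$, $A=a>0$, and the hard constraint $z=0$. Start each frame from the final dual value $u_n$ of the previous frame. With $\rho=(1+a^2)^{-N}$, iteration (2) gives

$$u_{n+1}=\rho u_n+(1-\rho)\tilde x/a,\qquad x_{n+1}=\tilde x-au_{n+1}.$$

Substituting a mode $\zeta^n$ yields $(1-\zeta^{-1})^3=-b^3$, where $b^3=(1-\rho)/\rho$. The root with $1-\zeta^{-1}=be^{i\pi/3}$ satisfies $|\zeta|^{-2}=1-b+b^2$. So the scheme is exponentially unstable whenever $(1+a^2)^N<2$, which happens for every budget if $a$ is small. Algorithm 1 is stable on this example by Theorem 3.4.

## 5 Conclusion and Future Work

In this paper, we analyzed truncated ADMM as a time integrator. The stress start is stable on linear systems under an exact condition on the penalty and the budget. The zero start is unconditionally stable only with a single iteration. Averaging and carrying the constraint violation restores stability for every budget on convex problems.

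Several limitations remain. Theorems 3.1 and 3.2 concern linear systems, and we do not know whether Anderson acceleration preserves the stability of the stress start. Theorem 3.4 requires convexity, so it does not cover the net in Section 4.1, and its error bound is sublinear in $N$. Our results are theoretical, and a practical comparison of Algorithm 1 with substepping is left for future work.

## A Proof for Theorem 3.1

Throughout the appendices, we replace $x$, $z$, $u$ and $A$ by $G^{1/2}x$, $\sqrt\mu z$, $\sqrt\mu u$ and $\sqrt\mu AG^{-1/2}$. We may then assume $G=I$ and $\mu=1$, with $H$ replaced by $H/\mu$. Put

$$\Lambda=I+A^TA,\qquad P=A\Lambda^{-1}A^T,\qquad Q=H(I+H)^{-1},\qquad \hat H=A^THA.$$

For a linear system, the local update is $z^{k+1}=(I-Q)(Ax^k+u^k)$.

### A.1 The generating function

Subtract $(\tilde x,A\tilde x,HA\tilde x)$ from $(x,z,u)$. The shifted iteration starts from zero and has $f=-\hat H\tilde x$ in place of $\tilde x$. In the shifted variables, let $v^k=z^k-u^{k-1}$. Then $v^1=0$ and $u^k=Ax^k-v^k$, so

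$$\Lambda x^k=f+A^Tv^k,\qquad v^{k+1}=(I-2Q)Ax^k+Qv^k. \tag{5}$$

The $x$-$z$-$u$ order gives the same recursion with $v^{k+1}=z^k-u^k$, which proves Remark 3.1.

Write the solution of (5) as $x^k=B_kf$. In the original variables, the frame map is

$$\tilde x\mapsto(I-B_N\hat H)\tilde x.$$

Let $\tau=1-\omega$. Multiplying (5) by powers of $\omega$, summing, and eliminating $v$ gives, for $\omega$ near zero,

$$\sum_{k\ge1}B_k\omega^{k-1}=\frac{F(\tau)}\tau,\qquad F(\tau)=\big(I+A^TY_H(\tau)A\big)^{-1},\qquad Y_h(\tau)=\frac{\tau+h}{1+\tau h}. \tag{6}$$

Here $Y_H$ is the matrix function of $H$, and we used $Y_H=I-\omega(I-2Q)(I-\omega Q)^{-1}$. In particular, every $B_k$ is symmetric.

For $t\in[0,1]$, define the scalar function $F_t$ and its coefficients $\beta_k(t)$ by

$$F_t(\tau)=\frac1{(1-t)\tau+tY_\kappa(\tau)},\qquad \sum_{k\ge1}\beta_k(t)\omega^{k-1}=\frac{F_t(\tau)}\tau,\qquad\beta_0=0.$$

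We have $F_t=(1+\kappa\tau)/d(\tau)$, where

$$d(\tau)=(1-t)\kappa\tau^2+\tau+\kappa t=(1+\kappa)\big[1-(1+q-2qt)\omega+q(1-t)\omega^2\big].$$

The generating function of $1-\kappa t\beta_k$ is $\big[d-\kappa t\omega(1+\kappa\tau)\big]/(\tau d)$. Its numerator has degree at most two and vanishes at $\tau=0$. So it equals a polynomial of degree at most one divided by $d$, and its coefficients satisfy the recurrence (4). Since $\beta_1=F_t(1)=1$, the initial values also agree. Hence

$$\sigma_k(t)=1-\kappa t\,\beta_k(t). \tag{7}$$

### A.2 Necessity

Take $A=a(\sqrt{1-t},\sqrt t)^T$ and $H=\operatorname{diag}(0,\kappa)$. Then $\hat H=a^2\kappa t$, and $a^2F\to F_t$ uniformly near $\tau=1$ as $a\to\infty$. By (7), the scalar frame map tends to $\sigma_N(t)$. If this lies outside $[-\frac13,1]$, then (3) gives exponential instability for large $a$.

### A.3 Sufficiency

We use the following characterization of Stieltjes functions [Schilling et al. 2012, Chapters 2 and 7]. Suppose $\Phi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and has $\operatorname{Im}\Phi\le0$ on the upper half-plane. Then there is a finite positive measure $\nu$ on $[0,1]$ with

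$$\Phi(\chi)=\int\frac{d\nu(t)}{(1-t)\chi+t}. \tag{8}$$

This is the usual representation with kernel $1/(\chi+s)$, after the substitution $s=t/(1-t)$.

We apply it in the variable

$$\chi=\frac{\tau}{Y_\kappa(\tau)}=\kappa\Big(\tau+\kappa+\frac{\kappa^2-1}{\tau+\kappa}\Big)+1-2\kappa^2.$$

This is a Joukowski map. It sends the region $|\tau+\kappa|^2>\kappa^2-1$ conformally onto the complement of a segment whose right endpoint is $-(\kappa-\sqrt{\kappa^2-1})^2$. Its inverse $\tau(\chi)$ is therefore holomorphic on $\mathbb C\setminus(-\infty,0]$. It preserves the upper half-plane and the positive real axis.

Direct expansion gives

$$|1+h\tau|^2\,|\tau+\kappa|^2\operatorname{Im}\frac{Y_h}{Y_\kappa}=(\kappa-h)\operatorname{Im}\tau\,\Big[|\tau+\kappa|^2-(\kappa^2-1)+h\big(\kappa+\kappa|\tau|^2+2\operatorname{Re}\tau\big)\Big].$$

The coefficient of $h$ in the bracket is at least $|\tau+1|^2$. So for $\operatorname{Im}\chi>0$, the right-hand side is nonnegative for all $h\in[0,\kappa]$, and positive for $h=1$.

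Since $Y_1=1$ and $0\preceq H\preceq\kappa I$, the complex symmetric matrix

$$Z(\chi)=\frac{I+A^TY_HA}{Y_\kappa}$$

has positive definite imaginary part when $\operatorname{Im}\chi>0$. It is positive definite when $\chi>0$, and $Z(\bar\chi)=\overline{Z(\chi)}$. Hence, for any real $f\ne0$, the function $\Phi=f^TZ^{-1}f$ has a representation (8). Dividing by $Y_\kappa$ gives

$$f^TF(\tau)f=\int F_t(\tau)\,d\nu(t).$$

Compare Taylor coefficients at $\tau=1$. Separately, let $\chi\downarrow0$ in (8) and use monotone convergence. The latter shows that $\nu(\{0\})=0$, and we obtain

$$f^TB_Nf=\int\frac{1-\sigma_N(t)}{\kappa t}\,d\nu(t),\qquad f^T(I+\hat H)^{-1}f=\int\frac{d\nu(t)}{\kappa t}.$$

The hypothesis on $\sigma_N$ now implies

$$0\preceq B_N\preceq\tfrac43(I+\hat H)^{-1}.$$

A product of two positive semidefinite matrices is diagonalizable [Horn and Johnson 2013, §7.6]. The eigenvalues of $B_N\hat H$ are those of $\hat H^{1/2}B_N\hat H^{1/2}$, so they lie in $[0,\frac43)$. The frame map is thus diagonalizable with spectrum in $(-\frac13,1]$, and (3) gives stability. ∎

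## B Proof for Theorem 3.2

We have $\sigma_1=1-\kappa t$ and $\sigma_2=1-2\kappa t+2q\kappa t^2$. Both are at most $1$ on $[0,1]$, and their minima are $1-\kappa$ and $(1-\kappa)/2$. Theorem 3.1 gives $\kappa_1=\frac43$ and $\kappa_2=\frac53$.

Since $\sigma_j(0)=1$ for all $j$, assume $t>0$. Write $\delta=1-q$, $w=q(1-t)$ and $\Delta_j=\sigma_j-\sigma_{j-1}$. Then (4) reads

$$\Delta_{j+1}=w\Delta_j-qt\sigma_j.$$

The quantity $\sigma_j^2-\sigma_{j+1}\sigma_{j-1}$ is multiplied by $w$ at each step. Expressing it through $\Delta_j$ and evaluating it at $j=1$ gives

$$qt\,\sigma_j^2+\delta\,\sigma_j\Delta_j+w\Delta_j^2=\kappa(\kappa-1)\,qt^2\,w^{j-1}. \tag{9}$$

If $j$ is the first index with $\sigma_j\notin[-\frac13,1]$, then $\sigma_j\Delta_j>0$. So (9) implies

$$\tfrac19<\sigma_j^2\le\kappa(\kappa-1)\,t\,w^{j-1}. \tag{10}$$

For $\kappa=\frac43$, such an index must satisfy $j\ge2$. The right-hand side of (10) is then at most $\frac49t(1-t)\le\frac19$, a contradiction. Thus every budget is stable for $\kappa\le\frac43$, and $N=1$ shows that this bound is sharp.

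For the asymptotics, fix $b>0$ and put $\kappa=bN/\ln N$. Then $q^N=N^{-1/b+o(1)}$.

*Stability for $b<1$.* For large $N$, each $t$ falls into one of three cases.

1. Suppose $t(1-t)\ge1/(3\kappa^2)$. Since $\delta=q/\kappa$, we have $\delta^2/(4w)\le\frac34qt$. Minimizing (9) over $\Delta_N$ gives, uniformly in $t$,
$$\sigma_N^2\le4\kappa^2t(1-t)^{N-1}q^{N-1}\le4\kappa^2q^{N-1}/N\longrightarrow0.$$

2. Suppose $t\le1/(2\kappa^2)$, and suppose there is a first exit index $j$. Since $(\kappa-1)/\kappa\le q$, (10) gives $\sigma_j^2\le\frac12q^j$, so $\sigma_j<-\frac13$. Up to index $j$, induction gives $|\Delta_i|\le\kappa t$, because $q\kappa t+qt=\kappa t$. Therefore $j\ge4/(3\kappa t)\ge8\kappa/3$. As $q^\kappa\le\frac12$, we get $\sigma_j^2\le2^{-11/3}<\frac19$, a contradiction.

3. Suppose $1-t\le1/(2\kappa^2)$. The coefficients $\delta+2w$ and $w$ in (4) have sum at most $\frac12$ for large $N$. Hence $|\sigma_N|\le\kappa2^{-\lfloor N/2\rfloor}\to0$.

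So the condition of Theorem 3.1 holds for all large $N$.

*Instability for $b>1$.* Choose $\theta\in[N^{-1/2},N^{-1/2}+2\pi/N]$ with $\sin N\theta=1$. Let $\rho$ be the larger root of $2\rho^2-2\rho\cos\theta+\delta=0$. Then

$$\rho=1-\tfrac12\delta-\tfrac12\theta^2+O(\delta^2+\theta^4),\qquad \rho^N=N^{-1/(2b)+o(1)}.$$

Set $t=1-\rho^2/q$. Then $qt=|1-\rho e^{i\theta}|^2\sim1/N$, so $t\in(0,1)$. The characteristic roots of (4) are $\rho e^{\pm i\theta}$, and $\sigma_1-\rho\cos\theta=\delta/2-\kappa qt$. Since $\cos N\theta=0$,

$$\sigma_N(t)=\Big(\frac\delta2-\kappa qt\Big)\frac{\rho^{N-1}}{\sin\theta}=-N^{\frac12-\frac1{2b}+o(1)}\longrightarrow-\infty.$$

The classes $L\le\kappa\mu$ increase with $\kappa$, so the two parts give $\kappa_N\sim N/\ln N$. ∎

## C Proofs for Proposition 3.1 and Theorem 3.3

### C.1 One iteration

The function $e$ is convex with $\nabla e(x)=A^T(Ax-\operatorname{prox}_g(Ax))$. It satisfies the quadratic upper bound with matrix $A^TA\preceq\Lambda$. One iteration from the zero start gives $\nabla e(\tilde x)=\Lambda(\tilde x-x_{n+1})$. The upper bound at $x_{n+1}$ and convexity at $x_n$ yield

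$$\begin{aligned}
e(x_{n+1})&\le e(x_n)+\langle\nabla e(\tilde x),x_{n+1}-x_n\rangle+\tfrac12\|x_{n+1}-\tilde x\|_\Lambda^2\\
&=e(x_n)+\tfrac12\|\tilde x-x_n\|_\Lambda^2-\tfrac12\|x_{n+1}-x_n\|_\Lambda^2.
\end{aligned}$$

Since $\tilde x-x_n=x_n-x_{n-1}$, this proves Proposition 3.1. ∎

### C.2 The iteration as a polynomial

Let $b=A\tilde x$ and $y=(I+AA^T)u$, so that $u=(I-P)y$. The relation $x=\tilde x-A^Tu$ holds at the zero start. It is preserved by (2) and by affine combinations, and it gives $Ax=b-Py$. One ADMM iteration becomes

$$y\mapsto Ty+Qb,\qquad T=P+Q-2QP. \tag{11}$$

The increment of $y$ equals the forward residual $Ax^k-z^{k+1}$. The increment of $u$ is $I-P$ times this residual.

Suppose all accelerated iterates are accepted. Then $y^k=\psi_k(T)Qb$, and the residual is $\pi_k(T)Qb$, for real polynomials with $\pi_k(\lambda)=1-(1-\lambda)\psi_k(\lambda)$. They satisfy

$$\pi_0=1,\qquad \pi_{k+1}=\lambda\bar\pi_k,\qquad \bar\pi_k=\sum_{i=\max(0,k-m)}^k\alpha_i\pi_i,$$

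where $\alpha_i$ are the Anderson coefficients at step $k$. We write $\psi=\psi_N$.

### C.3 The example

Identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that Hermitian matrices are real symmetric. Let $r=N+1$, $x\in\mathbb C^2$ and $z\in\mathbb C^{2+r}$.

Fix distinct $q_1,\dots,q_r\in(0,\gamma/(1+\gamma))$. The numbers $p_1,p_2$ will be chosen in the same interval. Put $D=\operatorname{diag}(q_l)$ and $\Pi=\operatorname{diag}(p_1,p_2)$. For small real parameters $\varepsilon$ and $\eta$, define

$$A=\begin{pmatrix}\Pi^{1/2}(I-\Pi)^{-1/2}\\0\end{pmatrix},\qquad
C=\begin{pmatrix}1&1&1&\cdots&1\\ \eta&i\eta&0&\cdots&0\end{pmatrix},\qquad
Q=\begin{pmatrix}\varepsilon C\\I\end{pmatrix}D\begin{pmatrix}\varepsilon C^*&I\end{pmatrix},$$

and $H=Q(I-Q)^{-1}$. Then $P=\operatorname{diag}(\Pi,0)$.

For small $\varepsilon$, we have $0\preceq H\preceq\gamma I$, $\|AA^T\|\le\gamma$ and $\|T\|\le2\gamma$. If $\varepsilon\eta\ne0$, then $A^*HA\succ0$, because $C$ has rank two. We use the upper block $\xi$ of $Ax$ as the position coordinate, so that $b=(\xi,0)$.

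*Step 1: the Anderson coefficients are smooth.* Take $\xi=(1,\xi_2)$, and divide all residuals by $\varepsilon$. This changes neither the coefficients nor the acceptance tests. The vector $Qb/\varepsilon=(\varepsilon CDC^*\xi,\ DC^*\xi)$ is smooth in $(\varepsilon,\eta,\xi_2)$, including at $\varepsilon=0$.

At $\varepsilon=\eta=0$, we have $T=\operatorname{diag}(\Pi,D)$. The scaled residuals lie in the lower block, where $I-P$ is the identity. So the least-squares problem and the acceptance test both use the norm

$$\|\pi\|^2=\sum_{l=1}^rq_l^2\,\pi(q_l)^2.$$

This is a norm on polynomials of degree at most $N$, and it is independent of $p_1,p_2,\xi_2$. Since $\bar\pi_k(1)=1$ and $0<q_l<1$,

$$\|\pi_{k+1}\|<\|\bar\pi_k\|\le\|\pi_k\|\qquad(k<N).$$

Thus every acceptance test holds strictly.

The coefficient of $\pi_k$ in $\bar\pi_k$ cannot vanish. Otherwise $\bar\pi_k$ would have been admissible at step $k-1$, giving

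$$\|\bar\pi_{k-1}\|\le\|\bar\pi_k\|\le\|\pi_k\|<\|\bar\pi_{k-1}\|.$$

Hence $\deg\pi_k=k$, the residuals are linearly independent, and every least-squares problem has full rank.

It follows that near $(\varepsilon,\eta,\xi_2)=0$, all steps are accepted and $\psi$ depends smoothly on these parameters. Its value $\psi^0$ at $\varepsilon=\eta=0$ has degree $N-1\ge1$ and does not depend on $p_1,p_2,\xi_2$.

*Step 2: the effective stiffness.* Let $S=\operatorname{diag}(\varepsilon^2I_2,\varepsilon I_r)$. Then

$$S^{-1}TS=\begin{pmatrix}\Pi&CD\\0&D\end{pmatrix}+O(\varepsilon^2),\qquad S^{-1}Qb=\begin{pmatrix}CDC^*\xi\\DC^*\xi\end{pmatrix},$$

where the error term is polynomial in $\varepsilon$. From $Ax^N=b-P\psi(T)Qb$, the frame map is therefore

$$\xi\mapsto\xi-\varepsilon^2M(\psi,\varepsilon,\eta)\,\xi,$$

with a $2\times2$ matrix $M$ that is smooth in its arguments. Taking powers of the block triangular matrix gives

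$$M_{ij}(\psi,0,\eta)=p_i\sum_lq_l\,\varphi(p_i,q_l)\,C_{il}\overline{C_{jl}},\qquad \varphi(p,s)=\frac{p\psi(p)-s\psi(s)}{p-s}.$$

The diagonal entries are real. Writing $\varphi_{il}=\varphi(p_i,q_l)$, we also have

$$\operatorname{Im}(M_{12}M_{21})=p_1p_2q_1q_2\,\eta^2\,(\varphi_{11}\varphi_{22}-\varphi_{12}\varphi_{21}). \tag{12}$$

Let $a_d,a_{d-1}$ be the two leading coefficients of $\psi^0$, where $d=N-1$. For this polynomial,

$$\varphi(p,s)=a_dp^d+(a_ds+a_{d-1})p^{d-1}+\cdots.$$

So $\varphi(\cdot,q_1)$ and $\varphi(\cdot,q_2)$ are linearly independent, and $\sum_lq_l\varphi(\cdot,q_l)$ is not the zero polynomial. We can therefore choose $p_1,p_2$ so that, at $\psi=\psi^0$, both the last factor in (12) and $M_{11}^0:=M_{11}(\psi^0,0,0)$ are nonzero.

For $\psi$ near $\psi^0$ and $\eta\ne0$, the matrix $M(\psi,0,\eta)$ then has a real trace and a non-real determinant. Neither of its eigenvalues is real.

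*Step 3: a growing trajectory.* The vector $\xi=(1,\xi_2)$ is an eigenvector of the matrix that it generates if

$$(M\xi)_2-\xi_2(M\xi)_1=0,\qquad M=M\big(\psi(\varepsilon,\eta,\xi_2),\varepsilon,\eta\big).$$

At $\varepsilon=\eta=0$, this equation is $-M_{11}^0\xi_2=0$. The implicit function theorem gives a smooth solution $\xi_2(\varepsilon,\eta)$, with a smooth eigenvalue $\nu(\varepsilon,\eta)=(M\xi)_1$.

Fix a small $\eta\ne0$. By Step 2, $\nu_0=\nu(0,\eta)$ is not real. For $\sigma=1-\varepsilon^2\nu(\varepsilon,\eta)$, the roots of (3) are

$$\zeta=1\pm\varepsilon\sqrt{-\nu_0}+o(\varepsilon).$$

Since $\operatorname{Re}\sqrt{-\nu_0}\ne0$, one root has $|\zeta|>1$ for all small $\varepsilon>0$.

Multiplying $\xi$ by a nonzero complex number scales all real inner products by the same factor. It therefore leaves the Anderson coefficients and acceptance tests unchanged. Hence $\zeta^n\xi$ is an exact trajectory of the accelerated scheme, and it grows exponentially. ∎

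## D Proof for Theorem 3.4

Fix a frame. Let $a=A(x^{k+1}-x^k)$ and $d=u^{k+1}-u^k$. The optimality conditions of (2) give

$$\lambda:=u^{k+1}-a\in\partial g(z^{k+1}),\qquad x^{k+1}=\tilde x-A^Tu^{k+1},\qquad z^{k+1}+c=Ax^{k+1}-d.$$

For arbitrary $X$ and $U$, put $V^k=\|A(x^k-X)\|^2+\|u^k-U\|^2$. Substituting and expanding yields

$$\langle\lambda-U,\ z^{k+1}+c-AX\rangle=\langle\tilde x-A^TU-x^{k+1},\ x^{k+1}-X\rangle+\tfrac12(V^k-V^{k+1})-\tfrac12\|d-a\|^2. \tag{13}$$

*Energy.* Take $X=x_n$ and $U=0$. The left-hand side of (13) is $\langle\lambda,z^{k+1}-z_n\rangle$, which is at least $g(z^{k+1})-g(z_n)$. Hence

$$g(z^{k+1})+\tfrac12\|x^{k+1}-x_n\|^2+\tfrac12V^{k+1}\le g(z_n)+\tfrac12\|x_n-x_{n-1}\|^2+\tfrac12V^k. \tag{14}$$

Summing the dual updates and using $u^0=Nc$ gives

$$u^N=N(Ax_{n+1}-z_{n+1}). \tag{15}$$

So $V^0/(2N)$ is the sum of the last two terms of $E_n$, and $V^N/(2N)$ is the corresponding sum for $E_{n+1}$. Averaging (14) over $k=0,\dots,N-1$ and applying Jensen's inequality gives $E_{n+1}\le E_n$.

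*Convergence.* We show by induction on $n$ that $x_n-X_n=O(N^{-1/2})$, and that $N(Ax_n-z_n)$ and $Aw_n$ are bounded in $N$. These statements hold initially.

Take $X=X_{n+1}$, and let $U\in\partial g(AX)$ be its multiplier. Then $\tilde x-A^TU=X+e$, where

$$e=\tilde x-(2X_n-X_{n-1})=O(N^{-1/2}).$$

Monotonicity of $\partial g$ shows that the left-hand side of (13) is at least $\langle\lambda-U,c\rangle$. Also $\lambda-U=(u^k-U)+(d-a)$. Young's inequality then gives

$$\|x^{k+1}-X\|^2+V^{k+1}\le\Big(1+\frac1N\Big)V^k+(N+1)\|c\|^2+\|e\|^2.$$

The last two terms are $O(1/N)$, and $V^0=O(1)$. Hence $V^k=O(1)$ uniformly for $k\le N$. Summing the inequality gives $\sum_{k=1}^N\|x^k-X\|^2=O(1)$, and so $x_{n+1}-X_{n+1}=O(N^{-1/2})$. The bound on $V^N$ and (15) complete the induction. ∎

## E Proof for Proposition 4.1

Near the rest state, the local update is a smooth projection onto a product of spheres. Its derivative is $I-Q$, where $Q$ projects each edge perturbation onto the direction of that edge. The linearized iteration is therefore (11) with this $Q$. As $\mu\Delta t^2\to\infty$, the matrix $P$ tends to the orthogonal projection onto the range of $A$.

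Let $D_1,D_2$ be the horizontal and vertical difference operators. Take a product $\phi$ of path eigenvectors with $D_1^TD_1\phi=\alpha\phi$ and $D_2^TD_2\phi=\beta\phi$. Displace the vertices horizontally by $\phi$.

Then $b$ is proportional to $(D_1\phi,D_2\phi)$. The plane spanned by $(D_1\phi,0)$ and $(0,D_2\phi)$ is invariant under $P$ and $Q$, and $A^T$ maps it to multiples of $\phi$. So $\phi$ is an eigenvector of the linearized frame map, with a real eigenvalue.

On this plane, $Q$ projects onto $(D_1\phi,0)$, and in the limit $P$ projects onto $b$. We have $\|Qb\|^2/\|b\|^2=\alpha/(\alpha+\beta)=\sin^2\theta$. In a suitable orthonormal basis starting with $b/\|b\|$, the limit of $T$ is

$$T=\cos\theta\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$

Moreover $Qb=(I-T)b$, so $y^N=(I-T^N)b$ and

$$Ax^N=PT^Nb=\cos^N\theta\,\cos(N\theta)\,b.$$

At $\theta=\pi/(N+1)$, this factor is $-\cos^{N+1}(\pi/(N+1))$. It is below $-0.346$ for $N=4$, and it decreases to $-1$ as $N\to\infty$. The path eigenvalues $4\sin^2(\pi j/2\ell)$, $0\le j<\ell$, fill $[0,4]$ densely as $\ell\to\infty$. So this angle can be approximated arbitrarily well on all sufficiently large grids.

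Instability now follows from (3). The growing root has modulus $|\sigma|+\sqrt{\sigma^2+|\sigma|}$, which tends to $1+\sqrt2$ as $\sigma\to-1$. ∎
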